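# On the uncapacitated plant location problem: the coefficients needed to remove a fractional extreme point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the node-packing formulation of the uncapacitated plant location problem with $p\ge3$ plants and $d\ge3$ destinations. We ask how large the integer coefficients of a valid inequality must be if it is to remove a given fractional extreme point of the linear relaxation. In the worst case the answer is $\Theta(\min\{p,d\})$. For $p=d=28$ some fractional extreme point satisfies every valid inequality with 0-1 coefficients, although such inequalities remove almost all extreme points as $p=d\to\infty$. For extreme points having a basis of odd determinant in which each plant serves at most $\delta\ge4$ destinations, the worst case is exactly $\lfloor\delta/2\rfloor$. In addition, the least sufficient coefficient size is NP-hard to approximate within $(p+d)^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

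## 1. Introduction.

In the uncapacitated plant location problem one opens plants and assigns destinations to open plants at least total cost. When the linear relaxation fails to solve the problem, the simplex method stops at a fractional extreme point. The first task of a cutting plane is to remove that point.

Cornuéjols, Fisher and Nemhauser [6] characterized the fractional extreme points. They and Guignard [11] derived cuts from particular families of them. Cho, Johnson, Padberg and Rao [4] placed these cuts in one class with 0-1 coefficients, the inequalities of the $pd$-subgraphs. They also gave a sufficient condition for such an inequality to remove an extreme point [4, Theorem 3.3], which is the result closest to ours. With three plants or three destinations, 0-1 coefficients describe the whole integer polytope [4, 5].

Later work has produced further facets, some with larger coefficients [2, 7, 9], a separation algorithm [8], and a characterization of the graphs on which the relaxation is integral [1]. Recently Lee [13] has compared the relaxation with the integer polytope by volume.

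To our knowledge it has not been asked whether the inequalities of [4] remove *every* fractional extreme point, or what coefficients are needed if they do not. Facets with large coefficients do not settle the matter. They show that some point of the relaxation needs such coefficients, but that point need not be extreme.

In section 2 we define the *height* of a point as the least bound on the integer coefficients of a valid inequality that removes it. Height one means removal by an inequality of [4].

Section 3 gives upper bounds. If a basis of a fractional extreme point has at most $\delta$ ones in each row, the height is at most $\delta-1\le\min\{p,d\}-2$. It is at most $\lfloor\delta/2\rfloor$ if the basis has odd determinant. Both bounds come from the classical rounding arguments of [10] and [3]. We also show that almost all extreme points satisfy the sufficient condition of [4] as $p=d\to\infty$.

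Section 4 contains the main result. For every $m\ge2$ we construct an extreme point of height exactly $m$ with $p=d=16m-4$ and coordinates in $\{0,\frac13,\frac23\}$. Hence no family of valid inequalities with bounded integer coefficients removes all fractional extreme points. The first upper bound has the right order, and the second is exact for $\delta\ge4$.

In section 5 we take any rational point of the relaxation whose assignments are basic for its opening values. We complete it to an extreme point of a larger problem, preserving its height up to any prescribed bound. The hardness of approximating the height follows.

## 2. Problem formulation and notation.

Let $P=\{1,\dots,p\}$ and $D=\{1,\dots,d\}$. As in [4], $L^{pd}$ is the polytope

$$\sum_{i\in P}x_{ij}\le1,\qquad x_{ij}+y_i\le1,\qquad x_{ij}\ge0,\quad y_i\ge0\qquad(i\in P,\ j\in D),$$

and $L_I^{pd}$ is the convex hull of its 0-1 points. Here $y_i=1$ means that plant $i$ is closed, and we put $z_i=1-y_i$. The coordinates of a given point $v$ are written $\bar x,\bar y,\bar z$. We use the following notation.

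1) An inequality $\pi x+\mu y\le\pi_0$ is *valid* if it holds on $L_I^{pd}$. It *removes* $v$ if $v$ violates it. If $\pi$ and $\mu$ are integral, its *height* is the largest entry of $(\pi,\mu)$.

2) For $v\in L^{pd}$, the *height* $h(v)$ is the least height of a valid inequality that removes $v$. We put $h(v)=\infty$ for $v\in L_I^{pd}$.

3) Let $S=(s_{ij})$ be a 0-1 matrix with rows $I\subseteq P$ and columns $J\subseteq D$, having no zero row or column. Let $\beta(S)$ be the least number of rows that cover all columns. Then
$$\sum_{i\in I}\sum_{j\in J}s_{ij}x_{ij}+\sum_{i\in I}y_i\le|I|+|J|-\beta(S)\tag{2.1}$$
is valid and is attained. Indeed, opening a plant for an unserved destination of $J$ never lowers the left-hand side, so some maximizer serves all of $J$. The inequalities of [4] are those in which $S$ is a *$pd$-adjacency matrix*: it is connected, has at least three rows and three columns, and has a zero in every column.

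4) For $v\in L^{pd}$ let $F=\{i:0<\bar z_i<1\}$. Destination $j$ is *basic* if its column of $\bar x$ is an extreme point of $\{\xi:0\le\xi\le\bar z,\ \sum_i\xi_i\le1\}$. This means that at most one entry satisfies $0<\bar x_{ij}<\bar z_i$, and none does if the column sum is below 1.

5) Destination $j$ is *rigid* if its column sum is 1, all its positive entries belong to plants of $F$, and each of them equals $\bar z_i$. The 0-1 matrix $M(v)$ has rows $F$, one column for each rigid destination, and ones where $\bar x_{ij}>0$.

**Remark 2.1.** Lowering a coordinate of a feasible 0-1 point to zero keeps it feasible. Negative coefficients of a valid inequality may therefore be replaced by zeros, and a point that was removed is still removed. In particular $h(v)\ge1$.

**Lemma 2.1.** *A point $v\in L^{pd}$ has height one if and only if it violates (2.1) for some $pd$-adjacency matrix.*

**Proof:** (⇐) This is immediate.

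(⇒) Choose a violated valid inequality with 0-1 coefficients and fewest terms, with its right-hand side as small as possible. Let $I=\{i:\mu_i=1\}$.

Suppose $\pi_{ij}=1$ for some $i\notin I$. Deleting all terms of destination $j$ lowers the maximum over 0-1 points by one and the value at $v$ by at most one. This contradicts our choice. The same applies to a term $y_i$ whose plant occurs in no other term. So the inequality has the form (2.1).

The matrix $S$ is connected, because both sides of (2.1) add over components. Also $\beta(S)\ge2$. Otherwise (2.1) would follow from the constraints $x_{ij}+y_i\le1$ of one destination and the column sums of the others. A column of ones could now be deleted without changing $\beta(S)$, again contradicting our choice. These properties force at least three rows and three columns. ∎

The next lemma is the packing form of the characterization in [6].

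**Lemma 2.2.** *A point $v\in L^{pd}$ is extreme if and only if every destination is basic and $M(v)$ has rank $|F|$.*

**Proof:** (⇒) A column that is not basic can be perturbed in two opposite directions. Suppose next that $\omega M(v)=0$ with $\omega\ne0$. Move $\bar z$ by $\pm\varepsilon\omega$, and let every entry $\bar x_{ij}=\bar z_i>0$ move with it. Rigid columns keep their sums. Any other column of sum 1 either has an entry $0<\bar x_{ij}<\bar z_i$, which absorbs the change, or is served entirely by a plant with $\bar z_i=1$. Both perturbations are feasible for small $\varepsilon$.

(⇐) Suppose $v$ is the midpoint of two points of $L^{pd}$. Both satisfy with equality every constraint that is tight at $v$. The rank condition shows that they have $z=\bar z$. They then have $x=\bar x$ because the destinations are basic. ∎

A fractional extreme point thus has $F\ne\emptyset$. We call a nonsingular submatrix $B=(b_{ij})$ of $M(v)$ of order $|F|$ a *basis* of $v$, and its largest row sum $\delta$ its *degree*. The vector $\bar z_F$ is the unique solution of $zB=\mathbf 1$. Since it is fractional, every column of $B$ has at least two ones and no row consists of ones only. Hence
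$$2\le\delta\le|F|-1\le\min\{p,d\}-1 .$$

## 3. Inequalities of small height.

**Theorem 3.1.** *Let $v$ be a fractional extreme point of $L^{pd}$ with a basis $B$ of degree $\delta$. Then:*

1) *$h(v)\le\delta-1\le\min\{p,d\}-2$.*

2) *If $\det B$ is odd, then $h(v)\le\lfloor\delta/2\rfloor$.*

**Proof:** Let $J$ be a set of columns of $B$ and let $0\le\lambda_j\le1$ for $j\in J$. Add $\lambda_j$ times $x_{ij}+y_i\le1$ for each $b_{ij}=1$ with $j\in J$. Add also $1-\lambda_j$ times $\sum_ib_{ij}x_{ij}\le1$ for each $j\in J$. With $\mu_i=\sum_{j\in J}b_{ij}\lambda_j$ this gives
$$\sum_{i\in F}\sum_{j\in J}b_{ij}x_{ij}+\sum_{i\in F}\mu_iy_i\le|J|+\sum_{i\in F}\mu_i-\sum_{j\in J}\lambda_j ,\tag{3.1}$$
which holds with equality at $v$.

1) Let $J$ contain all columns. Fix $r\in F$, and let $\lambda$ consist of the fractional parts of $B^{-1}e_r$, where $e_r$ is a unit vector. Then $\mu$ is integral and $\mu_i<\delta$. Modulo 1 we have $\sum_j\lambda_j\equiv\mathbf 1B^{-1}e_r=\bar z_r$, which is not an integer. Rounding down the right-hand side of (3.1) therefore removes $v$.

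2) *Case 1. All row sums equal $\delta$.* Take all columns and $\lambda_j=1/\delta$, so that $\mu_i=1$. A 0-1 point attaining (3.1) would satisfy all the added constraints with equality, and so would solve $zB=\mathbf 1$. There is no such point. The right-hand side can thus be lowered, and $h(v)=1$.

*Case 2. Some row $r$ has sum at most $\delta-1$.* Since $B$ is invertible modulo 2, we can choose $J$ so that $\delta_i=\sum_{j\in J}b_{ij}$ is odd for $i=r$ only. Take $\lambda_j=\frac12$. Then $\mu_i=\delta_i/2$, and the right-hand side of (3.1) is $\frac12(|J|+\sum_i\delta_i)$.

If $|J|$ is even, add $-\frac12y_r\le0$. If $|J|$ is odd, add $\frac12y_r\le\frac12$. In either case the coefficients become integers not exceeding $\delta/2$, and the right-hand side can be rounded down by $\frac12$. The slack at $v$ before rounding is $\bar y_r/2$ or $\bar z_r/2$, which is less than $\frac12$. Hence $v$ is removed. ∎

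**Remark 3.1.** The inequalities of [4] consequently remove every extreme point with a basis of degree 2, or of degree 3 and odd determinant. The cut in part 1) can be computed in polynomial time.

The sufficient condition of [4] is $\beta(B)>\sum_{i\in F}\bar z_i$. It says exactly that $v$ violates (2.1) with $S=B$. We now show that it is typically satisfied. The sign argument in the proof is of the kind used by Wendel [14].

**Theorem 3.2.** *As $n\to\infty$, the polytope $L^{nn}$ has $(1+o(1))2^{n^2-n+1}$ extreme points. All but a fraction $o(1)$ of them have a basis $B$ of order $n$ with $\beta(B)>\sum_i\bar z_i$, and hence have height one.*

**Proof:** Call a 0-1 matrix $B$ of order $k$ *admissible* if it is nonsingular and the solution of $zB=\mathbf 1$ lies in $(0,1)^k$. By lemma 2.2, the extreme points with $|F|=n$ correspond one-to-one to the admissible matrices of order $n$.

Put two matrices in the same class if one arises from the other by complementing rows. Each class has $2^k$ members. Let $W(B)$ be the space of vectors $\omega$ for which $\omega B$ is constant. Complementing row $i$ reverses the sign of coordinate $i$ in $W(B)$. For admissible $B$, the space $W(B)$ is a line spanned by a positive vector. So a class has at most two admissible members, and there are at most $2^{k^2-k+1}$ admissible matrices of order $k$.

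For $k=n$ consider three properties, each of which depends only on the class:

(a) replacing any one row by $\mathbf 1$ gives a nonsingular matrix;

(b) every row has between $n/3$ and $2n/3$ ones;

(c) any three rows display all eight 0-1 patterns among their columns.

A uniformly random matrix has (b) and (c) with probability $1-o(1)$. For (a), replace a fixed row by $\mathbf 1$, change zeros to $-1$, and multiply the columns by random signs. These last two steps preserve the rank and produce a uniformly random $\pm1$ matrix. By [12], such a matrix is singular with probability $O(c^n)$ for a constant $c<1$. Hence (a) also has probability $1-o(1)$.

Take a class with all three properties. The space $W(B)$ is nonzero, and by (a) none of its nonzero vectors has a zero coordinate. It is therefore a line, and for two members of the class it is spanned by a positive vector $\omega$.

For such a member $\omega B\ne0$. As the left kernel of $B$ lies in $W(B)$, the matrix is nonsingular and $zB=\mathbf 1$ has a positive solution. By (c), every $z_i<1$ and $\beta(B)\ge4$. By (b), $n=zB\mathbf 1\ge\frac n3\sum_iz_i$, so $\sum_iz_i\le3$. We have found $(1-o(1))2^{n^2-n+1}$ extreme points of the required kind.

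It remains to count those with $|F|=k=n-t$, where $t\ge1$. There are at most $(2n)^t$ choices for the integral plants and their values, $n^t$ for the columns of a basis, and $2^{k^2-k+1}$ for the basis. Each of the other $t$ columns is determined by the plants of $F$ with $\bar x_{ij}=\bar z_i$ and by at most one further plant. This leaves at most $(n+1)2^k$ choices per column. The product is
$$2^{n^2-n+1}\bigl(4n^2(n+1)2^{-n}\bigr)^t,$$
and its sum over $t\ge1$ is negligible. ∎

## 4. Extreme points of large height.

We build a ring that carries a colour from one section to the next and is closed with a twist. In each section one special plant permits an exchange of two colours, somewhat like a Kempe chain. If that plant has a small coefficient, an exchange can be made without loss, and suitable exchanges undo the twist.

Fix $q\ge3$ and $m\ge2$, and call the elements of $\mathbb Z_q$ *colours*. Let $a,b,c$ be distinct colours. A *switch* of type $(a,b,c)$ has the following plants:

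- $u_1,\dots,u_{2m}$, of colour $a$;
- $w_0,\dots,w_{2m}$, of colour $b$ for even indices and $c$ for odd indices;
- one *idle* plant of each remaining colour, these forming a set $U$;
- an uncoloured plant $o$, the *hub*.

Its destinations are given by the sets of plants that serve them:
$$T_k=\{u_k,w_{k-1},w_k\}\cup U,\qquad H_k=\{o,u_k\}\qquad(k=1,\dots,2m).$$
We call $T_1$ the *entry* and $T_{2m}$ the *exit*. These two are the *ports*, and each contains one plant of every colour.

Put $\bar z_o=1-1/q$ and $\bar z_i=1/q$ for all other plants. Put $\bar x_{ij}=\bar z_i$ if $i$ belongs to the set of $j$, and $\bar x_{ij}=0$ otherwise. Every destination is then rigid.

We work in the coordinates $(x,z)$ and use two kinds of 0-1 solutions of the switch. In both, an open coloured plant serves all destinations containing it, and the hub serves the remaining $H_k$.

- For a colour $t$, the solution $S_t$ opens all plants of colour $t$. It also opens the hub if $t\ne a$.
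- For $1\le k\le2m$, the solution $R_k$ opens the hub, $u_k$, the plants $w_{k-2},w_{k-4},\dots$ and the plants $w_{k+1},w_{k+3},\dots$.

Each solution opens exactly one plant of every $T_l$. It *leads* from the colour that serves the entry to the colour that serves the exit.

The solution $S_t$ leads from $t$ to $t$, and $\sum_tS_t=q(\bar x,\bar z)$. The solution $R_1$ leads from $a$ to $b$, and $R_{2m}$ leads from $b$ to $a$. For $1\le l\le m-1$, the solution $R_{2l}$ leads from $b$ to $c$, and $R_{2l+1}$ leads from $c$ to $b$.

**Lemma 4.1.** *Let $\varphi=\pi x-\mu z$ have integer coefficients with $\mu_o\le m-1$. Then there are a colour $f\in\{a,c\}$ and two of the $R_k$, say $R$ and $R'$, leading from $b$ to $f$ and from $f$ to $b$, such that*
$$E=R+R'-S_b-S_f$$
*satisfies $\varphi(E)\ge0$. The vector $E$ vanishes on $z_i$ when $i$ is in a port, and on $x_{ij}$ when $j$ is a port.*

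**Proof:** Among $R_1,\dots,R_{2m}$, each $u_k$ is open once. A plant $w_i$ with $i$ even is open for the even $k>i$ and the odd $k<i$, hence $m$ times. A plant $w_i$ with $i$ odd is open for the odd $k>i$ and the even $k<i$, hence $m-1$ times. The hub is open $2m$ times and serves each $H_k$ exactly $2m-1$ times. Therefore
$$\sum_{k=1}^{2m}R_k=S_a+mS_b+(m-1)S_c+e_o,\tag{4.1}$$
where $e_o$ is the unit vector of $z_o$. Define
$$E_0=R_1+R_{2m}-S_a-S_b,\qquad E_l=R_{2l}+R_{2l+1}-S_b-S_c\quad(1\le l\le m-1).$$
By (4.1), the $m$ integers $\varphi(E_l)$ add up to $-\mu_o>-m$. One of them is nonnegative.

The last assertion holds because $R,R'$ use the same two colours at each port as $S_b,S_f$. ∎

We say that the switch *offers* the transposition $(b\ f)$. A sequence of types is *sufficient* if, whichever of its two possible transpositions each switch offers, some subsequence of the offers, applied in order, gives the permutation $t\mapsto t+1$.

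**Lemma 4.2.** *For $q=3$, the four types $(b+1,b,b-1)$ with $b=0,1,2,0$ form a sufficient sequence. For $q>3$, so do $q!$ consecutive blocks, each containing every type.*

**Proof:** Let $q=3$, and let $g_s$ be the colour fixed by the offer of switch $s$. That offer is $t\mapsto-g_s-t$. Since it moves $b$, we have $g_1\ne0$, $g_2\ne1$, $g_3\ne2$ and $g_4\ne0$. Two offers $s<s'$ compose to $t\mapsto t+g_s-g_{s'}$, so we need $g_{s'}=g_s-1$.

Suppose that this never happens. If $g_1=1$, no later value is 0, so $g_2=2$ and then $g_3=1=g_2-1$. If $g_1=2$, no later value is 1, so $g_3=0$ and then $g_4=2=g_3-1$. Both cases are contradictions.

Let $q>3$. For any division of the colours into two nonempty parts, some type has $a,c$ in one part and $b$ in the other. Its offer joins the two parts. The offers of each block therefore generate the symmetric group. It follows that the set of attainable permutations grows with every block until it is the whole group. ∎

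A *ring* consists of disjoint switches with the types of lemma 4.2, joined as follows. The exit of each switch is identified with the entry of the next, plants being matched by colour. The exit of the last switch is identified with the entry of the first, colour $t+1$ in the last being matched with colour $t$ in the first.

No two plants of one switch become identified. For $q=3$ the two ports of a switch have no plant in common. For $q>3$ every colour is non-idle somewhere in each block, so a chain of identified plants stays within two consecutive blocks. The values $\bar x,\bar z$ thus define a point $v$ on the ring. Let $M$ be the matrix $M(v)$, which contains all plants and destinations of the ring.

**Lemma 4.3.**

1) *The rows of $M$ are independent over every field whose characteristic does not divide $q$. In particular $v$ is an extreme point.*

2) *Let $\varphi=\pi x-\mu z$ have integer coefficients with $\mu_o\le m-1$ for every hub $o$. Then the ring has feasible 0-1 points $v^t$, $t\in\mathbb Z_q$, with*
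$$\sum_t\varphi(v^t)\ge q\,\varphi(v).$$
*They serve all destinations, and in the entry of the first switch $v^t$ opens exactly the plant of colour $t$.*

**Proof:** 1) Let $\omega M=0$. In one switch, the equations of the $H_k$ give the same value to all $u_k$. The equations of $T_k$ and $T_{k+1}$ then give the same value to $w_{k-1}$ and $w_{k+1}$. So $\omega$ has one value $\omega_t$ on each colour, and this value passes from switch to switch.

The closing identification gives $\omega_{t+1}=\omega_t$, and the equation of a port gives $q\omega_0=0$. Thus $\omega$ vanishes on the coloured plants, and then on the hubs. Lemma 2.2 shows that $v$ is extreme.

2) Apply lemma 4.1 to each switch. By lemma 4.2, select switches whose offers compose to $t\mapsto t+1$. In a selected switch, replace $S_b,S_f$ by $R,R'$ in the list $(S_t)$ of its $q$ solutions. In the other switches keep the list unchanged.

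To form $v^t$, start in the first switch with the listed solution that leads from $t$. In each later switch take the listed solution that leads from the colour just reached. The last exit is reached in colour $t+1$, which is matched with the starting colour. The pieces therefore agree on all ports and form a feasible 0-1 point.

Each listed solution is used exactly once. Switches share only port variables, and the vectors $E$ of lemma 4.1 vanish on these. Hence
$$\sum_tv^t=q\,v+\sum_{s\ \mathrm{selected}}E^{(s)},$$
where $E^{(s)}$ is the vector $E$ of switch $s$, extended by zeros. Now apply $\varphi$. ∎

**Theorem 4.1.** *Let $m\ge2$ and $n=16m-4$. Then $L^{nn}$ has an extreme point $v$ with coordinates in $\{0,\frac13,\frac23\}$ and $h(v)=m$. Its basis has odd determinant and degree $2m$.*

**Proof:** Take the ring with $q=3$. Each of its four switches has $4m+2$ plants and $4m$ destinations. Each of the four identifications saves three plants and one destination. So $M$ is square of order $16m-4$.

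By part 1) of lemma 4.3, $v$ is extreme and $M$ is nonsingular modulo 2. A hub serves $2m$ destinations and every other plant serves at most three. Theorem 3.1 gives $h(v)\le m$.

Let $\pi x+\mu y\le\pi_0$ be valid and of height at most $m-1$. Its left-hand side differs from $\pi x-\mu z$ by a constant. By part 2) of lemma 4.3, its value at $v$ is at most its average over three feasible 0-1 points. It therefore does not remove $v$. ∎

**Corollary 4.1.**

1) *$L^{28,28}$ has a fractional extreme point that satisfies every valid inequality with 0-1 coefficients, and in particular every inequality (2.1).*

2) *If $n=\min\{p,d\}\ge3$, the largest height of a fractional extreme point of $L^{pd}$ lies between $\lfloor(n+4)/16\rfloor$ and $n-2$.*

3) *Let $\delta\ge4$. Over all $p$ and $d$, the largest height of a fractional extreme point having a basis of odd determinant and degree at most $\delta$ is $\lfloor\delta/2\rfloor$.*

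**Proof:** Adding closed plants and unserved destinations keeps a point extreme. It cannot lower the height, since the fixed values may be substituted into any valid inequality. The statements now follow from theorems 3.1 and 4.1. For $n<28$, the lower bound in 2) needs only one fractional extreme point. The basis of order 3 with zeros exactly on its diagonal provides one. ∎

**Remark 4.1.** The lower bound uses only integrality and the coefficients of the four hubs. Thus every facet that removes $v$, when written with integer coefficients, has $\mu_o\ge m$ for some hub. The point $v$ and the points $v^t$ serve all destinations fully. The lower bound therefore also holds for the formulation with $\sum_ix_{ij}=1$, even for inequalities valid only in that formulation.

**Remark 4.2.** We do not claim that 28 is the least possible order. If the determinant is unrestricted, our results place the worst case for degree at most $\delta\ge4$ between $\lfloor\delta/2\rfloor$ and $\delta-1$. We have not determined it exactly.

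## 5. Completion to an extreme point.

A ring can fix the opening value of a plant without helping any inequality of small height. This gives the following general form of the construction.

**Theorem 5.1.** *Let $v^0\in L^{pd}$ be rational with all destinations basic, and let $K\ge1$ be an integer. Then some $L^{p'd'}$ has an extreme point $v$ that agrees with $v^0$ on the original plants and destinations and satisfies*
$$\min\{h(v),K+1\}=\min\{h(v^0),K+1\}.$$
*If all opening values of $v^0$ are multiples of $\frac13$, one can take $p'\le p(16K+13)$ and $d'\le d+p(16K+13)$, and construct $v$ in time polynomial in $K$ and the size of $v^0$.*

**Proof:** Choose $q\ge3$ such that all $r_i=q\bar z_i$ are integers, taking $q=3$ when possible. For each $i\in F$ add a separate ring with $m=K+1$. Add also one rigid destination, the *link* of $i$. It is served by $i$ and by the plants of colours $r_i,\dots,q-1$ in the first entry of the ring. Its column sum is $r_i/q+(q-r_i)/q=1$. All other new assignments are zero. This defines $v$, and for $q=3$ the stated bounds hold.

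All destinations of $v$ are basic. A vector in the left kernel of $M(v)$ vanishes on the rings by lemma 4.3, and then on $F$ by the links. So $v$ is extreme.

An inequality valid for $L_I^{pd}$ remains valid in the larger problem. Hence $h(v)\le h(v^0)$.

Conversely, suppose that a valid inequality of height $k\le K$ removes $v$. Delete the terms of those new assignments that are zero at $v$. The inequality stays valid and still removes $v$. Write it as
$$\psi_0+\sum_{i\in F}\psi_i\le\pi_0 .$$
Here $\psi_0$ contains the original variables, and $\psi_i$ contains the variables of the ring and link of $i$.

Let $g_i^1$ and $g_i^0$ be the maxima of $\psi_i$ over feasible 0-1 points with plant $i$ open and closed, respectively. They are integers with $g_i^1\ge g_i^0$. A 0-1 point of $L^{pd}$ can be extended to all the rings independently. Hence
$$\psi_0+\sum_{i\in F}\bigl(g_i^1(1-y_i)+g_i^0y_i\bigr)\le\pi_0\tag{5.1}$$
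is valid for $L_I^{pd}$. Its height is at most $k$, because the coefficient of $y_i$ has changed by $g_i^0-g_i^1\le0$.

Take the $q$ points of lemma 4.3 for the ring of $i$. In the point with index $t$, serve the link from $i$ if $0\le t<r_i$, and from the open plant of colour $t$ otherwise. The link variables then average to their values at $v$. Consequently
$$\psi_i(v)\le\frac{r_i}{q}\,g_i^1+\frac{q-r_i}{q}\,g_i^0 .$$
So $v^0$ violates (5.1), and $h(v^0)\le k$. ∎

Remark 3.1 finds a cut of height at most $\min\{p,d\}-2$ in polynomial time. Our last theorem shows that this approximation of the least height cannot be improved substantially unless P = NP.

**Theorem 5.2.** *Fix $\varepsilon>0$. Given a fractional extreme point $v$ of $L^{pd}$ with coordinates in $\{0,\frac13,\frac23\}$, it is NP-hard to distinguish $h(v)=1$ from $h(v)>(p+d)^{1-\varepsilon}$. Moreover, it is coNP-hard to decide whether some inequality (2.1) removes $v$.*

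**Proof:** We reduce from the NP-complete problem of 3-colouring a graph $\Gamma$ with $N$ nodes. Let $G$ be the Cartesian product of $\Gamma$ with a triangle. We use a standard property of this product: an independent set of size $N$ picks one node in each triangle, and so is the same as a 3-colouring of $\Gamma$. Moreover, a 3-colouring $\chi$ of $\Gamma$ gives the 3-colouring $(i,t)\mapsto\chi(i)+t\pmod 3$ of $G$.

Take the $3N$ nodes of $G$ as plants, each with $\bar z_i=\frac23$, and its edge set $J$ as destinations. Assign $\frac23$ of each edge to one endpoint and $\frac13$ to the other. This gives a point $v^0$ with all destinations basic.

*Case 1. $\Gamma$ is 3-colourable.* For each colour of $G$, close the plants of that colour and open the others. Serve each edge from its first endpoint if that is open, and otherwise from its second. The three resulting points average to $v^0$, so $h(v^0)=\infty$.

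*Case 2. $\Gamma$ is not 3-colourable.* The node-edge incidence matrix $S$ of $G$ has $\beta(S)\ge2N+1$. The right-hand side of (2.1) is then at most $|J|+N-1$, while its left-hand side at $v^0$ is $|J|+N$. So $h(v^0)=1$.

Apply theorem 5.1 with $K=N^c$, where $c>1/\varepsilon$ is a fixed integer. In polynomial time we obtain a fractional extreme point $v$ with coordinates in $\{0,\frac13,\frac23\}$ and $p'+d'=O(N^{c+1})$. In case 2 we have $h(v)=1$. In case 1 we have $h(v)>N^c$, which exceeds $(p'+d')^{1-\varepsilon}$ for large $N$. Lemma 2.1 gives the last assertion. ∎

## References.

[1] M. Baïou and F. Barahona, On the integrality of some facility location polytopes, *SIAM J. Discrete Math.* 23 (2009), 665–679.

[2] L. Cánovas, M. Landete and A. Marín, On the facets of the simple plant location packing polytope, *Discrete Appl. Math.* 124 (2002), 27–53.

[3] A. Caprara and M. Fischetti, $\{0,\frac12\}$-Chvátal–Gomory cuts, *Math. Programming* 74 (1996), 221–235.

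[4] D. C. Cho, E. L. Johnson, M. W. Padberg and M. R. Rao, On the uncapacitated plant location problem I: Valid inequalities and facets, *Math. Oper. Res.* 8 (1983), 579–589. Theorem numbers refer to INRIA Research Report 86 (1981).

[5] D. C. Cho, M. W. Padberg and M. R. Rao, On the uncapacitated plant location problem II: Facets and lifting theorems, *Math. Oper. Res.* 8 (1983), 590–612.

[6] G. Cornuéjols, M. L. Fisher and G. L. Nemhauser, On the uncapacitated location problem, *Ann. Discrete Math.* 1 (1977), 163–177.

[7] G. Cornuéjols and J.-M. Thizy, Some facets of the simple plant location polytope, *Math. Programming* 23 (1982), 50–74.

[8] L. Galli and A. N. Letchford, A separation algorithm for the simple plant location problem, *Oper. Res. Lett.* 49 (2021), 610–615.

[9] L. Galli, A. N. Letchford and S. J. Miller, New valid inequalities and facets for the simple plant location problem, *European J. Oper. Res.* 269 (2018), 824–833.

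[10] R. E. Gomory, Outline of an algorithm for integer solutions to linear programs, *Bull. Amer. Math. Soc.* 64 (1958), 275–278.

[11] M. Guignard, Fractional vertices, cuts and facets of the simple plant location problem, *Math. Programming Study* 12 (1980), 150–162.

[12] J. Kahn, J. Komlós and E. Szemerédi, On the probability that a random $\pm1$-matrix is singular, *J. Amer. Math. Soc.* 8 (1995), 223–240.

[13] J. Lee, Volumes of the strong and weak relaxations of the uncapacitated facility-location polytope, arXiv:2609.25981 (2026).

[14] J. G. Wendel, A problem in geometric probability, *Math. Scand.* 11 (1962), 109–111.
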